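# The storage cost of context-tree portfolios in markets that react to past decisions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Universal, Portfolio, Context-tree, Piecewise models, Limited storage, Adaptive adversary

## Abstract

Context-tree weighting competes with every piecewise constant rebalanced portfolio on a tree of depth $D$, but it stores a model at every node. We determine what is possible with $M$ bits when the market may react to the investor's earlier portfolios, though not to the current one. The number of stocks is fixed, and observations are arbitrary nonzero nonnegative vectors. Regret is measured in expectation, on the realized sequence, against the best partition with at most $K\ge4D$ regions. Suppose that $M$ lies between $K\,\mathrm{poly}(D,\log n)$ and a small constant times $2^D$. Then the minimax regret over $n\ge K$ periods is, up to $\mathrm{poly}(D,\log n)$ factors,

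$$K+K\min\left\{\frac{2^D}{M},\sqrt{\frac nM}\right\}+\frac{K^2n}{M^2}.$$

Over long horizons the loss in growth rate is $(K/M)^2$, up to $\mathrm{poly}(D)$ factors. In particular, sublinear regret requires storage exponential in the depth, even for randomized algorithms. The upper bound is constructive and also covers overlapping regions that do not form a tree. The lower bounds hold for every context-tree with nonempty leaves.

## 1. Introduction

We consider sequential investment in $m$ stocks. In period $t$ the investor chooses a portfolio $\boldsymbol b[t]$ in the simplex $\mathcal B$, observes price relatives $\boldsymbol x[t]\in\mathbb R_+^m\setminus\{0\}$, and has its wealth multiplied by $\boldsymbol b^T[t]\boldsymbol x[t]$. The same model describes mixing $m$ probability assignments under log loss. A piecewise constant rebalanced portfolio (PCRP) partitions the observation space and assigns a constant rebalanced portfolio (CRP) to each region. In period $t$ it uses the CRP of the region containing $\boldsymbol x[t-1]$.

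Cover and Ordentlich [2] obtained logarithmic regret for a known partition. Kozat, Singer and Bean [1] used context-tree weighting [3] to compete with all partitions represented by a binary tree of depth $D$. Their algorithm touches only $D+1$ nodes per period. However, it keeps $(m+2)(2^{D+1}-1)$ variables [1, Section 2.4], even when the best partition has very few regions. Storage is thus the resource that limits the depth.

A natural remedy is to follow a random sample of the nodes, but this endangers part of the guarantee. The algorithm of [1] is deterministic and succeeds on every sequence, so it also succeeds when prices respond to its trades. A sampling algorithm reveals its sample by trading on it. The market can then remove the opportunities that were found and restore them once they have been forgotten. We ask how much storage is needed to keep the guarantee in such a market, and how much growth is lost with less. We answer both questions up to factors polynomial in $D$ and $\log n$.

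Resource limits have been studied for the number of contexts in tree prediction [4], for one-pass compression [5], and for a single CRP with real-valued registers [6]. The closest work concerns prediction with $N$ experts, bounded losses and limited memory [7–10]. Against an oblivious adversary, the optimal regret with $M$ bits is $\tilde\Theta(\sqrt{Nn/M})$ [7,9]. Against an adaptive adversary, Peng and Rubinstein [9] obtain regret $\delta n$ over long horizons with $\tilde O(\sqrt N/\delta)$ bits. They show this much to be necessary for the smaller regret $o(\delta^2n)$, so their two bounds do not meet. Moreover, treating every PCRP as an expert makes $N$ exponential in $K$. For context-trees we obtain matching bounds, including the dependence on $K$.

Our algorithm keeps a short list of regions and secretly audits a sample of the others. When the list overflows, it is erased. The cost of relearning it is recovered by *probes*, which are simulated investors whose trades are executed only at rare, independently chosen times. We show that whatever causes an overflow also gives the probes enough expected profit to pay for it. For the lower bound we construct a market in which the drift of a region fades as the investor exploits it. A potential function caps the investor's gain, and Fano's inequality shows that most of the drift remains available to the best PCRP.

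Several ingredients are borrowed. Using a secretly observed sample for a single decision, and promoting good candidates to a longer-lived pool, are ideas from [9]. So is the outline of the lower bound, with phases, more good candidates than bits, and attacks on recent choices. We also use specialist mixtures [11], restarts on dyadic intervals (cf. [12]), and mixtures with a very small weight on the challenger (cf. [13]). The auxiliary Theorem 3 adapts information bounds from [7,14,15]. The main contributions are the term $K^2n/M^2$ and the arguments that give it in both directions.

Section 2 gives the model, the bounds and the algorithm. Section 3 combines the bounds, and Section 4 concludes. The proofs are in the appendices.

## 2. Piecewise constant rebalanced portfolios with limited storage

### 2.1. Reacting markets

We are given $N$ regions $V_\rho\subseteq\mathbb R_+^m$, and no point lies in more than $d\le N$ of them. The competition class consists of all PCRPs whose partition is made of at most $K$ of these regions. We assume that it is nonempty. For a depth-$D$ context-tree the regions are the nodes, so $N=2^{D+1}-1$ and $d=D+1$. Writing $s[t-1]$ for the region of the partition that contains $\boldsymbol x[t-1]$, the regret is

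$$\mathrm{Reg}(\boldsymbol b)=\max_{\text{PCRP}}\sum_{t=1}^n\ln\boldsymbol b_{s[t-1]}^T\boldsymbol x[t]-\sum_{t=1}^n\ln\boldsymbol b^T[t]\boldsymbol x[t].$$

A *reacting market* chooses $\boldsymbol x[0]$, and then chooses each $\boldsymbol x[t]$ using $\boldsymbol b[1],\ldots,\boldsymbol b[t-1]$ and its own randomness. It does not see $\boldsymbol b[t]$ or the investor's memory.

An *$M$-bit algorithm* carries one of at most $2^M$ states from each period to the next. It knows $n$, $K$, $t$, $\boldsymbol x[0]$ and the regions, and it has private randomness. Computation within a period is unrestricted.

Throughout, $m\ge2$ is fixed, constants may depend on $m$, and $n\ge2$. We put

$$\ell=\lceil\log_2(mnN)\rceil,\qquad R=(m-1)\ln(n+1)+4,$$

and $\mathcal B_n=\{\boldsymbol b\in\mathcal B:\min_jb_j\ge1/(mn)\}$. Since storage is counted in bits, we need a finite-state form of Cover's portfolio.

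**Lemma 1.** *There is a deterministic algorithm with $O(\ell^{2m+1})$ bits and portfolios $\hat{\boldsymbol b}[t]\in\mathcal B_n$ such that, on every sequence of length at most $n$,*

$$\left|\sum_t\ln\hat{\boldsymbol b}^T[t]\boldsymbol x[t]-\max_{\boldsymbol b\in\mathcal B}\sum_t\ln\boldsymbol b^T\boldsymbol x[t]\right|\le R.$$

The proof is in Appendix A. We call this the *base algorithm*.

### 2.2. An upper bound

**Theorem 1.** *There is a constant $c_1$ with the following property. For every family of regions as above and every integer $A\ge c_1Kd\ell^5$, we can construct an algorithm with $O(A\ell^{2m+2})$ bits such that, in every reacting market,*

$$\mathbb E\,\mathrm{Reg}=O\left(K\ell^3\left(1+\min\left\{\frac NA,\sqrt{\frac{nd}A}\right\}\right)+\frac{K^2d^2\ell^7\,n}{A^2}\right).$$

The construction is in Section 2.4 and the proof is in Appendix B. No nesting of the regions is required. For example, the family may contain both the diagonal and the rectangular trees used in [1].

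### 2.3. Lower bounds

Consider any context-tree of depth $D$ in which every leaf contains a nonzero vector. Let $K\ge4D$, and put

$$a=\lfloor K/(4D)\rfloor,\qquad L_0=2^D/m-2.$$

The next two theorems hold even if the algorithm can reread its random bits at no cost.

**Theorem 2.** *If $a\le M\le L_0/16$, there is a reacting market in which every $M$-bit algorithm satisfies*

$$\mathbb E\,\mathrm{Reg}\ge\frac a{2560}\left\lfloor\frac{an}{2^{17}M^2}\right\rfloor.$$

At short horizons other terms dominate. These do not require the market to react.

**Theorem 3.** *In each of the following cases, there is a distribution over observation sequences under which every $M$-bit algorithm satisfies the stated bound.*

1. *If $a\le L_0$ and $n\ge2a$, then $\mathbb E\,\mathrm{Reg}\ge a\ln2$.*
2. *If $a\le M$, and $k\ge1$ is an integer with $32kM\le L_0$ and $64k^2M\le n$, then $\mathbb E\,\mathrm{Reg}\ge ak/256$.*

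Both theorems are proved in Appendix C.

### 2.4. Algorithmic description

Set

$$r=R+3\ell+1,\quad W=2\ell r,\quad C=40d\ell^2,\quad q=\frac{16CKW\ell}A,\quad\epsilon=2^{-3\ell}.$$

We choose $c_1$ so that $q\le1$ and $A\ge d$. If $N/A\le\sqrt{nd/A}$, let $\tau$ be the largest power of two not exceeding $A/(dq)$. Otherwise let it be the largest power of two not exceeding $\min\{A/(dq),\sqrt{nA/d}\}$. Let $p$ be the largest number in $\{1,\frac12,\frac14,\ldots\}$ with $p\min\{N,d\tau\}\le A$.

A *window* is an interval $\{i2^h+1,\ldots,(i+1)2^h\}\subseteq\{1,\ldots,n\}$ with $2^h\le\tau$. A *visit* of $\rho$ is a period $t$ with $\boldsymbol x[t-1]\in V_\rho$.

The algorithm computes a reference portfolio $\boldsymbol\pi[t]$ and a played portfolio $\boldsymbol b[t]$. A *copy* for $\rho$ is a fresh instance of the base algorithm that is run on successive visits of $\rho$. Each copy has a counter $z$, initially zero. At each visit the counter increases by $\ln(\hat{\boldsymbol b}^T\boldsymbol x/\boldsymbol\pi^T\boldsymbol x)$, rounded down to a multiple of $1/n$. Copies are used in three ways.

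**The list.** The list is initially empty. Each listed region has a copy, started when the region was listed. The portfolio $\boldsymbol\pi[t]$ is the average of the portfolios of the listed regions visited at $t$, with weights proportional to $e^z$. If there are none, it is uniform.

**Audits.** At the start of each window $I$, draw a fresh random affine map over $\mathbb F_2$ from region names to $\log_2(1/p)$ bits. The regions mapped to zero are *selected*. Selections are pairwise independent and have probability $p$.

A selected region receives a copy at its first visit in $I$. If more than $2A+1$ selected regions are visited in $I$, the audit of $I$ is abandoned. Otherwise, at the end of $I$, every selected region whose counter is at least $(\ell+1)r$ is *reported*. Reported regions are added to the list if absent. If the list then has more than $A$ regions, it is emptied.

**Probes.** There is a probe $P=(\rho,I,s,j)$ for every window $I$, every visit $s\in I$ of a region $\rho$, and every $j\in\{0,\ldots,\ell-1\}$. It runs a copy beginning with visit $s$, and at each step it proposes

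$$\boldsymbol f_P=\frac{\boldsymbol\pi+\epsilon e^z\hat{\boldsymbol b}}{1+\epsilon e^z}.\tag{1}$$

It stops after $2^{j+2}$ visits, at the end of $I$, or as soon as $z\ge3\ell$, whichever comes first. If its counter reaches $3\ell$, it *succeeds*.

When a probe is created, one independent coin with head probability $q2^{-j}$ is tossed for each of its $2^{j+2}$ possible steps. Only probes with at least one head are stored, together with the positions of their heads. Let $\mathcal H_t$ be the set of probes that take a step in period $t$ and have a head for that step. The played portfolio is

$$\boldsymbol b[t]=\boldsymbol\pi[t]+\frac1C\sum_{P\in\mathcal H_t}\bigl(\boldsymbol f_P-\boldsymbol\pi[t]\bigr)\tag{2}$$

if $|\mathcal H_t|\le C$, and $\boldsymbol b[t]=\boldsymbol\pi[t]$ otherwise. If the probes of the current windows ever have more than $48A\ell$ heads in total, the algorithm *aborts* and plays the uniform portfolio from then on.

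```
for t = 1,...,n
    draw the selection map of each window starting at t
    create the audits and probes of the regions visited at t
    compute π[t] from the list, and play b[t] from (2)
    observe x[t]; update the copies and their counters
    for each window ending at t
        list the reported regions
        discard the window's audits and probes
    if the list has more than A regions, empty it
```

**Fig. 1.** The algorithm of Theorem 1, without the abort rule.

## 3. The minimax regret

Let $\mathcal R(n,K,M)$ be the infimum, over $M$-bit algorithms, of the worst expected regret in a reacting market.

**Theorem 4.** *There is a constant $c=c(m)$ such that the following holds for every depth-$D$ context-tree whose leaves each contain a nonzero vector, and every $K\ge4D$.*

1. *If $n\ge K$ and $K\ell^c\le M\le2^D/c$, then $\ell^{-c}\Psi\le\mathcal R(n,K,M)\le\ell^c\Psi$, where*
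$$\Psi=K+K\min\left\{\frac{2^D}M,\sqrt{\frac nM}\right\}+\frac{K^2n}{M^2}.$$
2. *If $n\ge8^D$ and $KD^c\le M\le2^D/c$, then*
$$D^{-c}\left(\frac KM\right)^2\le\frac{\mathcal R(n,K,M)}n\le D^c\left(\frac KM\right)^2.$$

The proof is in Appendix D.

Taking $K=4D$ in Theorem 2 shows that an algorithm with at most $\lfloor L_0/16\rfloor$ bits has regret linear in $n$, provided $L_0\ge16$. Conversely, $O(2^D\ell^{2m+1})$ bits give regret $O(K\ell)$: list every region permanently and use (B.3) below. The exponential storage in [1] is therefore necessary for its guarantee. Below that threshold, in the range of part 2, the depth affects the loss in growth rate only polynomially. A loss of $\delta$ per period costs about $K/\sqrt\delta$ bits.

## 4. Conclusions

We have determined, up to factors polynomial in $D$ and $\log n$, how storage limits competition with context-tree portfolios in a market that observes past trades.

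The results are theoretical, and we report no simulations. The exponents of the logarithmic factors grow with $m$, running time is not optimized, and there are no transaction costs. The lower bounds use observations with zero entries, as the model of [1] permits. Regret is evaluated on the realized prices, not on those a competitor's own trades would have produced. We do not close the gap in [9] for unstructured experts.

## Appendix A. Proof of Lemma 1

Normalize each observation so that its largest entry is 1, and let $F_t(\boldsymbol b)=\sum_{s\le t}\ln\boldsymbol b^T\boldsymbol x[s]$. Partition $\mathcal B_n$ into at most $\ell^m$ boxes according to the intervals $[2^{-h},2^{1-h})$ containing the entries of $\boldsymbol b$. In a box with center $\boldsymbol c$, write $b_j=c_j(1+u_j)$ with $|u_j|\le1/3$. Then

$$\ln\boldsymbol b^T\boldsymbol x=\ln\boldsymbol c^T\boldsymbol x+\ln(1+\boldsymbol w^T\boldsymbol u),\qquad w_j=c_jx_j/\boldsymbol c^T\boldsymbol x,$$

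where $\boldsymbol w$ is a probability vector.

Truncating the Taylor series in $\boldsymbol u$ at degree $h$ gives error at most $3^{-h}$. The constant coefficient is $O(\ell)$, and all others are at most 1 in absolute value. Degree $O(\ell)$, with coefficients rounded to $O(\ell)$ binary digits, therefore gives error at most $n^{-2}$. We store the sums of the rounded coefficients for each box. This takes $O(\ell^{2m+1})$ bits and specifies a function $\hat F_t$ within $1/n$ of $F_t$ on $\mathcal B_n$.

Let $\hat{\boldsymbol b}[t]$ be the mean of the density proportional to $e^{\hat F_{t-1}}$ on $\mathcal B_n$. Its entries are within factors $e^{\pm2/n}$ of those obtained with $F_{t-1}$. Its log wealth is thus within 2 of that of the exact mixture, whose wealth is the average CRP wealth over $\mathcal B_n$.

This average is at most the best CRP wealth. For the other direction, the uniform average over $\mathcal B$ is at least $(n+1)^{-(m-1)}$ times the best CRP wealth [2, Theorem 1]. Since $\mathcal B_n=(1-1/n)\mathcal B+\boldsymbol 1/(mn)$, passing to $\mathcal B_n$ loses at most a further factor $(1-1/n)^n\ge1/4$. As $2+\ln4<4$, the lemma follows. □

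## Appendix B. Proof of Theorem 1

All portfolios used by the algorithm lie in $\mathcal B_n$. Hence no portfolio beats one of them by more than $\ln(mn)\le\ell$ in log return in one period. We use the Chernoff bound $\Pr(Z\ge u)\le2^{-u}$, valid for a sum $Z$ of independent Bernoulli variables and $u\ge6\,\mathbb EZ$. Until Section B.4 we ignore the abort rule.

### B.1. Deferred randomness

For the analysis, imagine that all probes are run, and that an audit copy is run for every pair $(\rho,I)$. Their states are functions of the sequences $\boldsymbol x$ and $\boldsymbol\pi$. Call $(\rho,I)$ *rich* if its audit counter ends at or above $(\ell+1)r$. Let $Y$ be the number of rich pairs.

A probe's coin has no effect on either portfolio before the step to which it belongs. A selection map has no effect before the end of its window. We therefore obtain the same joint distribution if:

- each coin is tossed in the period of its step, after the market has fixed $\boldsymbol x[t]$;
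- each selection map is drawn at the end of its window, after the rich pairs of that window are determined.

At most $\min\{N,d\tau\}$ regions are visited in a window. Given that $\rho$ is selected, pairwise independence shows that the expected number of other selected visited regions is at most $A$. By Markov's inequality, the audit is then abandoned with probability at most $1/2$. Thus

$$\text{each rich pair is reported with conditional probability in }[p/2,\,p].\tag{B.1}$$

For a set $U$ of periods, define

$$X_\rho(U)=\max_{\boldsymbol b\in\mathcal B}\sum_{\text{visits }t\in U\text{ of }\rho}\ln\frac{\boldsymbol b^T\boldsymbol x[t]}{\boldsymbol\pi^T[t]\boldsymbol x[t]}.$$

This function is subadditive over disjoint sets. By Lemma 1, a copy that has been run on the visits in $U$ has a counter satisfying

$$z-R\le X_\rho(U)\le z+R+1.\tag{B.2}$$

Consequently $X_\rho(I)\ge\ell r$ if $(\rho,I)$ is rich, and $X_\rho(I)\le(\ell+2)r\le W$ if it is not.

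### B.2. Regret of the reference portfolio

An *epoch* is a maximal interval during which the list is not emptied. By the definition of $\boldsymbol\pi$, the listed regions visited in a period satisfy

$$\sum e^z\,\frac{\hat{\boldsymbol b}^T\boldsymbol x}{\boldsymbol\pi^T\boldsymbol x}=\sum e^z.$$

The total of the listed weights $e^z$ therefore increases only when a region is listed, and then by 1. It follows that every listed counter is at most $\ln N$. By (B.2), the part $U$ of an epoch during which $\rho$ is listed satisfies

$$X_\rho(U)\le R+1+\ln N\le W.\tag{B.3}$$

Next, let $Y_\rho(I)$ count the rich pairs $(\rho,I')$ with $I'\subseteq I$. We claim that every window satisfies

$$X_\rho(I)\le W\bigl(1+Y_\rho(I)\bigr).\tag{B.4}$$

This is immediate if $(\rho,I)$ is not rich or $|I|=1$. Otherwise, apply induction to the two halves $I_1,I_2$ and use $Y_\rho(I)=1+Y_\rho(I_1)+Y_\rho(I_2)$.

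Order the rich windows of each region by their right endpoints, breaking ties by length. Let $g=\lceil12\ell/p\rceil$. By (B.1), a run of $g$ unreported windows starts at a given place in this order with probability at most $e^{-6\ell}$. There are at most $2nN\le2^\ell$ choices of a region and a place. So, except with probability $2^{-5\ell}$, no such run occurs. Assume this event.

Fix an epoch and a region $\rho$. Let $U$ be the initial part of the epoch in which $\rho$ is not listed, and let $U'$ be $U$ without its last period. No window ending in $U'$ reports $\rho$, since a report would list $\rho$ or end the epoch. Fewer than $g$ rich windows of $\rho$ therefore end in $U'$.

The interval $U'$ is a disjoint union of at most $2\ell+|U'|/\tau$ windows. Apply (B.4) to these, bound the last period of $U$ by $W$, and apply (B.3) to the rest of the epoch. This gives

$$X_\rho(\text{epoch})\le W\left(2\ell+g+2+\frac{|\text{epoch}|}\tau\right)\le W\left(\frac{16\ell}p+\frac{|\text{epoch}|}\tau\right).$$

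The bound holds simultaneously for all regions and epochs, so it applies to the partition chosen in hindsight. If there are $Q$ epochs, then

$$\mathrm{Reg}(\boldsymbol\pi)\le KW\left(\frac{16\ell Q}p+\frac n\tau\right).$$

Emptying the list takes more than $A$ reports, so (B.1) gives $\mathbb EQ\le1+p\,\mathbb EY/A$. The excluded event contributes at most $n\ell\,2^{-5\ell}\le1$ to the expected regret. By the definition of $q$,

$$\mathbb E\,\mathrm{Reg}(\boldsymbol\pi)\le KW\left(\frac{16\ell}p+\frac n\tau\right)+\frac qC\,\mathbb EY+1.\tag{B.5}$$

### B.3. Gain of the probes

Let $G_P$ be the sum of $\ln(\boldsymbol f_P^T\boldsymbol x/\boldsymbol\pi^T\boldsymbol x)$ over all steps of $P$, whether executed or not. If a step changes the counter from $z$ to $z'$, then (1) and the downward rounding give

$$\frac{\boldsymbol f_P^T\boldsymbol x}{\boldsymbol\pi^T\boldsymbol x}\ge\frac{1+\epsilon e^{z'}}{1+\epsilon e^z}.$$

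These ratios telescope. Hence $G_P\ge-\ln(1+\epsilon)\ge-\epsilon$ for every probe. For a successful probe,

$$G_P\ge\ln\frac{1+(e/2)^{3\ell}}{1+\epsilon}\ge1.$$

**Claim.** If $(\rho,I)$ is rich, then for some $j$ at least $2^j$ probes $(\rho,I,s,j)$ succeed.

Number the visits of $\rho$ in $I$ as $1,\ldots,\nu$. Take a CRP attaining $X_\rho(I)$, and let $F(u)$ be its log gain over $\boldsymbol\pi$ on the first $u$ visits. Then $F(0)=0$ and $F(\nu)\ge\ell r$. Define $J$ by $2^{J+1}-1\le\nu<2^{J+2}-1$, so that $J+1\le\ell$.

Suppose the claim fails. For each $j\le J$, we can then choose $s_j\in\{2^j,\ldots,2^{j+1}-1\}$ such that the probe with index $j$ starting at visit $s_j$ does not succeed. Note that $s_0=1$, and put $s_{J+1}=\nu+1$. This probe runs through visit $s_{j+1}-1$, because $s_j\le s_{j+1}-1\le2^{j+2}-2$. Its counter stays below $3\ell$, so (B.2) gives

$$F(s_{j+1}-1)-F(s_j-1)<3\ell+R+1=r.$$

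Summing over $j$ gives $F(\nu)<\ell r$, a contradiction. The claim is proved.

There are at most $nd\ell^2\le1/\epsilon$ probes, and different pairs $(\rho,I)$ have different probes. Writing $j(P)$ for the index of $P$, the claim gives

$$\sum_P2^{-j(P)}G_P\ge Y-1.\tag{B.6}$$

When $|\mathcal H_t|\le C$, the portfolio (2) is a convex combination. Concavity of the logarithm then yields

$$\ln\frac{\boldsymbol b^T[t]\boldsymbol x[t]}{\boldsymbol\pi^T[t]\boldsymbol x[t]}\ge\frac1C\sum_{P\in\mathcal H_t}\ln\frac{\boldsymbol f_P^T\boldsymbol x[t]}{\boldsymbol\pi^T[t]\boldsymbol x[t]}.\tag{B.7}$$

For each visited region, window length and index $j$, at most $2^{j+2}$ probes take a step in period $t$. The conditional mean of $|\mathcal H_t|$ is thus at most $4d\ell^2$, and $\Pr(|\mathcal H_t|>C)\le2^{-40\ell}$. On that event (B.7) fails by at most $nd\ell^3\le2^{4\ell}$. The total expected error over all periods is less than 1.

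By Section B.1, each coin is independent of the log gain of its own step. Taking expectations in (B.7), summing over $t$ and using (B.6), we obtain

$$\mathbb E\sum_{t=1}^n\ln\frac{\boldsymbol b^T[t]\boldsymbol x[t]}{\boldsymbol\pi^T[t]\boldsymbol x[t]}\ge\frac qC\,\mathbb E\sum_P2^{-j(P)}G_P-1\ge\frac qC\,\mathbb EY-2.\tag{B.8}$$

### B.4. Conclusion and storage

Subtracting (B.8) from (B.5) cancels the term in $Y$:

$$\mathbb E\,\mathrm{Reg}(\boldsymbol b)\le KW\left(\frac{16\ell}p+\frac n\tau\right)+3.$$

Let $v=\min\{N/A,\sqrt{nd/A}\}$. The choices of $p$ and $\tau$ give

$$1/p\le1+2v,\qquad n/\tau\le2v+2ndq/A.$$

Since $W=O(\ell^2)$ and $q=O(Kd\ell^5/A)$, this is the stated regret bound.

It remains to account for aborts. The windows containing a given period have total length at most $2\tau$. Assign probe coins in advance to $d$ slots per period, one for each possible visited region. The number of heads in the current windows is then dominated by a sum of independent Bernoulli variables with mean at most $2\tau\cdot d\ell\cdot4q\le8A\ell$. An abort therefore has probability at most $n2^{-48\ell}$. Regret always lies in $[-n\ell,n\ell]$, so the abort rule changes its expectation by less than 1.

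The algorithm stores at most $A$ listed copies, $(2A+1)\ell$ audit copies and $48A\ell$ probes. Each counter, region name and head position takes $O(\ell)$ bits. The selection maps take $O(\ell^3)$ bits, and the names of the regions containing the last observation take $O(d\ell)$ bits. By Lemma 1, the total is $O(A\ell^{2m+2})$. □

## Appendix C. Proofs of Theorems 2 and 3

### C.1. A betting game inside the tree

Choose a nonzero vector in each leaf. Some stock has a largest entry in at least $2^D/m$ of these vectors, and we call it stock 1. Discard the leaves containing the unit vectors $\boldsymbol e_1$ and $\boldsymbol e_2$. For any $L\le L_0$, we are left with vectors $\boldsymbol v_1,\ldots,\boldsymbol v_L$ in distinct leaves, each having a largest entry at stock 1.

A *pass* consists of $L$ pairs of periods. In the $i$th pair, the first observation is $\boldsymbol v_i$. The second is $\boldsymbol e_1$ or $\boldsymbol e_2$, according to a *label* $y=+1$ or $y=-1$ for index $i$. We take $\boldsymbol x[0]=\boldsymbol e_1$, run some passes, and fill any remaining periods with $\boldsymbol e_1$.

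Let $T$ be a set of at most $a$ indices, with numbers $w_i\in[-1,1]$ for $i\in T$. The leaves of $\boldsymbol e_1$, $\boldsymbol e_2$ and the $\boldsymbol v_i$, $i\in T$, can be isolated in a partition with at most $(a+2)D+1\le K$ regions. Consider the PCRP that uses:

- $\boldsymbol e_1$ in the leaves of $\boldsymbol e_1$ and $\boldsymbol e_2$;
- $\bigl(\frac{1+w_i}2,\frac{1-w_i}2,0,\ldots,0\bigr)$ in the leaf of $\boldsymbol v_i$, for $i\in T$;
- $(\frac12,\frac12,0,\ldots,0)$ elsewhere.

In every period without a label, this PCRP has the largest possible return. In a label period, call $u=b_1-b_2\in[-1,1]$ the investor's *bet*. The investor's return is at most $(1+uy)/2$. Hence

$$\mathrm{Reg}\ge\sum_{i\in T}\ \sum_{\text{labels for }i}\ln(1+w_iy)-\sum_{\text{all labels}}\ln(1+uy).\tag{C.1}$$

We call the two terms the comparator's gain and the investor's gain.

The markets below do not depend on the investor's random bits. We may therefore fix those bits and treat the investor as deterministic. Information is measured in nats, and $H_2$ denotes binary entropy. The divergence of a sign with mean $\mu$ from a fair sign lies between $\mu^2/2$ and $\mu^2$.

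### C.2. Proof of Theorem 2

Set

$$L=16M,\qquad k=\lceil128L/a\rceil,\qquad\gamma^2=\frac1{20k}.$$

The market draws $\theta$ uniformly from $\{-1,1\}^L$ once and for all. It then runs *phases* of $k$ passes each.

Define $\Phi$ by $\Phi(0)=0$ and

$$\Phi'(w)=\min\{\gamma,\ \max\{0,\ \gamma-w/2\}\}.$$

Then $\Phi\le\gamma^2$, and $\Phi'$ is $\frac12$-Lipschitz. Let $U_i$ be the sum of the investor's earlier bets at index $i$ in the current phase. The next label for $i$ is drawn with mean

$$\mu_i=\theta_i\,\Phi'(\theta_iU_i).$$

This rule uses only earlier portfolios, so it defines a reacting market.

*The investor's gain.* We have $\ln(1+h)\le h-h^2/4$ for $|h|\le1$. The conditional expected gain of a bet $u$ is therefore at most

$$\mu_iu-\frac{u^2}4\le\Phi\bigl(\theta_i(U_i+u)\bigr)-\Phi(\theta_iU_i),$$

where the inequality follows from the Lipschitz bound on $\Phi'$. These differences telescope at each index. The investor's expected gain in a phase is at most $L\gamma^2$, whatever its storage.

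*What the investor knows.* Fix a pass in a phase. The values $U_1,\ldots,U_L$ at the start of that pass are functions of the investor's state at the start of the phase and the labels seen since.

The state carries at most $M\ln2$ nats about $\theta$. Given $\theta$, that state and the earlier labels of the phase, each label has mean at most $\gamma$ in absolute value. It therefore adds at most $\gamma^2$ nats. The total information is at most

$$M\ln2+kL\gamma^2=L\left(\frac{\ln2}{16}+\frac1{20}\right)<0.1L.$$

Estimate $\theta_i$ by the sign of $U_i$, counting zero as positive, and let $\bar e$ be the average error probability. Fano's inequality and concavity give

$$H_2(\bar e)\ge\ln2-0.1>H_2(1/4),$$

so $\bar e>1/4$. An error implies $\theta_iU_i\le0$, in which case $\theta_i\mu_i=\gamma$. Also, $\theta_i\mu_i\ge0$ always. Thus, in every pass,

$$\frac1L\sum_{i=1}^L\mathbb E[\theta_i\mu_i]\ge\frac\gamma4.\tag{C.2}$$

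*The comparator's gain.* Choose $T$ uniformly among sets of size $a$, independently of the game, and put $w_i=\theta_i\gamma/8$. We have $\ln(1+h)\ge h-h^2$ for $|h|\le1/2$. By (C.2), the comparator's expected gain in a phase is at least

$$ak\left(\frac{\gamma^2}{32}-\frac{\gamma^2}{64}\right)=\frac{ak\gamma^2}{64}.$$

Since $L\le ak/128$, each phase contributes at least $ak\gamma^2/128=a/2560$ to the expectation of (C.1). A phase lasts $2kL\le258L^2/a\le2^{17}M^2/a$ periods. Running as many complete phases as possible proves the theorem. □

### C.3. Proof of Theorem 3

For part 1, run one pass with $L=a$ and independent fair labels. The investor's expected gain is at most zero. The comparator takes $w_i$ equal to the label for $i$ and gains $a\ln2$.

For part 2, run $k$ passes with $L=32kM$. Draw $\theta_i\in\{0,1\}$ independently, with $\Pr(\theta_i=1)=\beta=a/(16L)\le1/16$. Given $\theta$, all labels are independent, and those for index $i$ have mean $\theta_i/2$.

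*The comparator's gain.* Let $Z=\sum_i\theta_i$. For integers $Z\ge0$ we have $\min\{Z,a\}\ge Z-Z(Z-1)/(2a)$. Hence $\mathbb E\min\{Z,a\}\ge\frac{31}{32}\cdot\frac a{16}$. Let $T$ consist of $\min\{Z,a\}$ indices with $\theta_i=1$, and take $w_i=1/2$. Each label for an index in $T$ gives expected gain $\ln2-H_2(1/4)>1/8$. The comparator's expected gain is therefore at least

$$\frac{31}{256}\cdot\frac{ak}{16}.$$

*What the investor knows.* Let $P_\theta$ be the law of the sequence of states at the boundaries between passes. Fix $\theta$ and an index $i$ with $\theta_i=0$. Consider a pass that starts in state $s$ and ends in state $s'$, and put $\eta_i=\mathbb E_\theta[y_i\mid s,s']$.

Changing $\theta_i$ to 1 multiplies the probability of $s'$ given $s$ by $1+\eta_i/2$. Since $\mathbb E_\theta[\eta_i\mid s]=0$, the divergence for this transition is

$$-\mathbb E_\theta\ln(1+\eta_i/2)\le\tfrac14\mathbb E_\theta\eta_i^2\le\tfrac12I_\theta(y_i;s'\mid s).$$

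The labels of the pass are independent given $\theta$ and $s$, so these mutual informations sum to at most $M\ln2$. The chain rule gives

$$\sum_{i:\theta_i=0}\mathrm{KL}(P_\theta\,\|\,P_{\theta+\boldsymbol e_i})\le kM/2.$$

Let $\Delta_i$ be the total variation distance between the laws with $\theta_i=0$ and $\theta_i=1$, averaged over the other coordinates $\theta_{-i}$. Pinsker's and Jensen's inequalities yield

$$\frac1L\sum_i\Delta_i\le\sqrt{\frac{kM}{4(1-\beta)L}}\le\frac18.$$

*The investor's gain.* In a pass starting in state $s$, put $\zeta=\Pr(\theta_i=1\mid\theta_{-i},s)$. Given $\theta_{-i}$ and $s$, the earlier labels of the pass are independent of the label for $i$, which has mean $\zeta/2$. The expected gain at this label is thus at most $\mathbb E\zeta^2/4$.

We have $(1-\beta)\,\mathbb E[\zeta\mid\theta_i=0]=\mathbb E[\zeta(1-\zeta)]\le\beta(1-\beta)$. It follows that

$$\mathbb E\zeta^2=\beta\,\mathbb E[\zeta\mid\theta_i=1]\le\beta(\beta+\Delta_i).$$

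The investor's total expected gain is therefore at most

$$\frac{kL\beta}4\left(\frac1{16}+\frac18\right)=\frac{12}{256}\cdot\frac{ak}{16}.$$

By (C.1), the expected regret is at least $19ak/4096\ge ak/256$. □

## Appendix D. Proof of Theorem 4

We take $c$ sufficiently large in terms of $m$. Note that $d=D+1\le\ell$ and $a\ge K/(8D)$.

*Part 1.* For the upper bound, apply Theorem 1 with $A$ equal to a sufficiently small constant times $M/\ell^{2m+2}$, rounded down. The assumption $M\ge K\ell^c$ ensures that $A\ge c_1Kd\ell^5$.

For the lower bound, we treat the three terms of $\Psi$ separately.

- Theorem 3(1) gives $\Omega(K/D)$.
- Put $v=\min\{2^D/M,\sqrt{n/M}\}$ and $k=\lfloor v/(64m)\rfloor$. If $k\ge1$, Theorem 3(2) applies and gives $\Omega(Kv/D)$. Otherwise $v=O(1)$, and the first bound suffices.
- If $an\ge2^{17}M^2$, Theorem 2 gives $\Omega\bigl(K^2n/(D^2M^2)\bigr)$. Otherwise $K^2n/M^2=O(KD)$, and the first bound again suffices.

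*Part 2.* Since $n\ge8^D\ge c^3M^3$, we have $an\ge2^{17}M^2$. Theorem 2 then gives the lower bound.

For the upper bound, restart the algorithm of Theorem 1 every $n_0=8^D$ periods. For this horizon $\ell=O(D)$. Since $n_0\ge M^3$,

$$K+K\sqrt{n_0/M}\le2K^2n_0/M^2.$$

Each block therefore has expected regret at most $D^{O(1)}K^2n_0/M^2$. The same bound holds for an incomplete last block, because padding it with all-ones observations does not change the regret. Regret is subadditive over blocks, and there are at most $2n/n_0$ of them. □
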